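\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pto}{\overset{P}{\longrightarrow}}

\begin{document}
\title{A short proof of the limit theorems for Adams type least squares estimators under small L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorems of Kobayashi and Shimizu on the consistency and the asymptotic distribution of Adams type least squares estimators for stochastic differential equations with small L\'evy noise. Expanding the drift in the state variable shows that the noise term of the contrast is an inner product with one random vector, which does not involve the parameter. It\^o's isometry gives the limit of this vector, and completing a square gives the limit of the estimator. No Sobolev embedding, higher moment inequality, interpolation error formula or second derivative in the parameter is needed. The argument covers all Adams schemes at once, under weaker conditions on the rates.
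\end{abstract}

\section{Introduction}

Let $X=X^\varepsilon$ be the $\mathbb{R}^d$-valued solution of
\begin{equation}\label{eq:sde}
  dX_t=b(X_t,\theta_0)\,dt+\varepsilon\,dL_t,\qquad X_0=x_0,\qquad 0\le t\le1,
\end{equation}
and let $x_t$ be the solution for $\varepsilon=0$. The drift $b:\mathbb{R}^d\times\Theta\to\mathbb{R}^d$ is known, $\Theta$ is the closure of a bounded open convex set $\Theta_0\subset\mathbb{R}^p$, and $\theta_0\in\Theta_0$ is to be estimated from the values of $X$ at $t_k=k/n$, $k=0,\dots,n$, as $n\to\infty$ and $\varepsilon\to0$. The noise $L$ is a L\'evy process whose L\'evy measure satisfies $\int|z|\,\nu(dz)<\infty$. Its L\'evy--It\^o decomposition therefore reads
\begin{equation}\label{eq:levy}
  L=\sigma B+V,
\end{equation}
where $\sigma$ is a matrix, $B$ is a standard Brownian motion, and $V$ is a process whose total variation on $(s,t]$ has mean at most $C(t-s)$.

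Estimation for discretely observed small diffusions goes back to Genon-Catalot \cite{GC} and Laredo \cite{La} (see also S{\o}rensen and Uchida \cite{SU}). For L\'evy noise, Long \textit{et al.} \cite{LSS} treated the least squares estimator (LSE) built on the Euler scheme, and Shimizu \cite{Sh} a thresholded version of it. Kobayashi and Shimizu \cite{KS} replaced the Euler scheme by an Adams scheme whose order $\ell$ may grow with $n$. Their Theorems 3.1 and 3.2 are the subject of this note.

The Adams--Moulton and Adams--Bashforth schemes have the respective weights
\begin{equation}\label{eq:weights}
  \beta_{\ell j}=\int_0^1\prod_{\substack{0\le m\le\ell\\ m\ne j}}\frac{u+m-1}{m-j}\,du,\qquad
  \gamma_{\ell j}=\int_0^1\prod_{\substack{1\le m\le\ell\\ m\ne j}}\frac{u+m-1}{m-j}\,du,
\end{equation}
with $0\le j\le\ell$ in the first case, and $1\le j\le\ell$ and $\gamma_{\ell0}:=0$ in the second. We allow any real weights $w_0,\dots,w_\ell$ with sum $1$, and put
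\[
  A_kf:=\sum_{j=0}^{\ell}w_jf(X_{t_{k-j}}),\qquad
  \Psi(\theta):=\frac{n}{\varepsilon^2}\sum_{k=\ell\vee1}^n\Big|X_{t_k}-X_{t_{k-1}}-\frac1nA_kb(\cdot,\theta)\Big|^2 .
\]
The LSE $\hat\theta$ is any measurable minimizer of $\Psi$ on $\Theta$. The choices $w_j=\beta_{\ell j}$ and $w_j=\gamma_{\ell j}$ give the two estimators of \cite{KS}.

The proof in \cite{KS} establishes separate limits for the contrast, its gradient and its Hessian. Uniformity in $\theta$ comes from Morrey's inequality, fed by moment bounds of order $q>p$ for Brownian and Poisson integrals. Here the parameter is removed before any stochastic integral is estimated: the noise term of the contrast is $\langle b(\cdot,\theta)-b(\cdot,\theta_0),W_n\rangle$ for a single random vector $W_n$ in a Hilbert space. Uniformity in $\theta$ is then the Cauchy--Schwarz inequality, and both theorems follow from the limit of $W_n$. In particular, we do not use the second $\theta$-derivatives of $b$, which occur in \cite[Proposition 3.3]{KS} but not in the assumptions.

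The ingredients are classical. Viewing a stochastic integral as a random functional of the vector field is the idea of stochastic currents of Flandoli \textit{et al.} \cite{FGGT}, and our Hilbert space is the real form of Bargmann's \cite{Ba}. Series expansions in the parameter, rather than in the state, were used to obtain uniformity by Prakasa Rao and Rubin \cite{PR} (see also Huzak \textit{et al.} \cite{HLV}). Completing the square is a standard device for M-estimators (Pollard \cite[Section VII.1]{Po}, van der Vaart \cite[Theorem 5.23]{vdV}). The Gronwall estimate and the splitting of the residual into drift and noise are as in \cite{LSS,KS}.

\begin{notation}
  The order $\ell$ and the weights are nonrandom and may depend on $(n,\varepsilon)$.
  \begin{itemize}
    \item $\Lambda:=\sum_j|w_j|\ge1$, \ $h:=(\ell\vee1)/n$, \ $\rho:=\Lambda(\varepsilon+h)$. We always have $\rho\to0$, so we may suppose $\rho\le1$.
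    \item $\Delta_kY:=Y_{t_k}-Y_{t_{k-1}}$, and $k$ runs over $\ell\vee1,\dots,n$.
    \item $g_\theta:=b(\cdot,\theta)-b(\cdot,\theta_0)$ and $\dot b_i:=\partial_{\theta_i}b(\cdot,\theta_0)$.
    \item $C$ is a constant and $K$ is an a.s.\ finite random variable. They may change from line to line, but do not depend on $n,\varepsilon,\ell,\theta$ or the weights.
  \end{itemize}
\end{notation}

\begin{assumption}
  The conditions on $b$ are those of \cite{KS}.
  \begin{enumerate}[label={\rm (A\arabic*)}]
    \item\label{A1} $b(\cdot,\theta)$ is Lipschitz on $\mathbb{R}^d$, uniformly in $\theta\in\Theta$.
    \item\label{A2} For all multi-indices $\alpha\ge0$, $D_x^\alpha b$ exists and is continuous on $\mathbb{R}^d\times\Theta$, and $\sup_\alpha\sup_{|x|\le M,\,\theta\in\Theta}|D_x^\alpha b(x,\theta)|<\infty$ for each $M>0$.
    \item\label{A3} $b(x,\cdot)$ is differentiable on $\Theta_0$, and each $\partial_{\theta_i}b(\cdot,\theta)$ is Lipschitz on $\mathbb{R}^d$, uniformly in $\theta\in\Theta_0$.
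    \item\label{A4} For $\theta\ne\theta_0$, the function $t\mapsto g_\theta(x_t)$ is not identically zero on $[0,1]$.
  \end{enumerate}
\end{assumption}

The supremum over $\alpha$ in \ref{A2} makes $b$ analytic in $x$, and our proof uses this. It therefore does not replace the results of \cite{LSS} for drifts of finite smoothness.

\section{Convergence}

By \ref{A1} and Gronwall's inequality, $\sup_t|X_t-x_t|\le C\varepsilon\sup_t|L_t|$. Hence $|X_t|\le K$, and for $s,t\in[0,1]$,
\begin{equation}\label{eq:path}
  |X_s-x_t|\le K(\varepsilon+|t-s|),\qquad
  |X_t-X_s|\le K|t-s|+\varepsilon|L_t-L_s|.
\end{equation}

\subsection{Deterministic inequalities}

Let $\HH$ be the Hilbert space of real power series on $\mathbb{R}^d$,
\[
  f(y)=\sum_\alpha c_\alpha\frac{y^\alpha}{\alpha!}\qquad\text{with}\qquad
  \|f\|^2:=\sum_\alpha\frac{c_\alpha^2}{\alpha!}<\infty .
\]
They converge everywhere by the Cauchy--Schwarz inequality. Let $\varphi(x)\in\HH$ be the function $y\mapsto e^{x\cdot y}$, for which $c_\alpha=x^\alpha$. If $\psi\in\HH$ and $v\in\mathbb{R}^d$, then $\psi v\in\HH^d$ has norm $\|\psi\|\,|v|$, and
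\begin{equation}\label{eq:repr}
  f(x)\cdot v=\langle f,\varphi(x)v\rangle\qquad(f\in\HH^d).
\end{equation}
The map $\varphi$ is Lipschitz on bounded sets, since the smooth function $\|\varphi(x)-\varphi(y)\|^2=e^{|x|^2}-2e^{x\cdot y}+e^{|y|^2}$ vanishes with its gradient on $\{x=y\}$.

We use Bernstein's inequality (see, \textit{e.g.}, Boas \cite[Chapter 11]{Bo}): if $F$ is entire, $|F(z)|\le Ce^{|z|}$ on $\mathbb{C}$, and $F$ is bounded on $\mathbb{R}$, then $\sup_{\mathbb{R}}|F'|\le\sup_{\mathbb{R}}|F|$.

\begin{lemma}\label{lem:drift}
  Under \ref{A2} and \ref{A3}, the functions $g_\theta$ and $\dot b_i$ belong to $\HH^d$, and
  \begin{enumerate}[label={\rm (\roman*)}]
    \item $\|g_\theta\|\le C|\theta-\theta_0|$ for all $\theta\in\Theta$;
    \item $R_u:=|u|^{-1}\big(g_{\theta_0+u}-\sum_iu_i\dot b_i\big)$ is bounded in $\HH^d$ and tends weakly to $0$ as $u\to0$.
  \end{enumerate}
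\end{lemma}

\begin{proof}
  (i) We claim that $|D^\alpha g_\theta(0)|\le C|\theta-\theta_0|$, with $C$ independent of $\alpha$. For $\alpha=0$ this holds because $b(0,\cdot)$ is bounded on $\Theta$ and differentiable at $\theta_0$. The mean value inequality for $\theta\mapsto b(x,\theta)-b(y,\theta)$ and \ref{A3} give $|g_\theta(x)-g_\theta(y)|\le C|\theta-\theta_0|\,|x-y|$. So each component $g$ of $g_\theta$ satisfies
  \begin{equation}\label{eq:deriv}
    \sup_{\mathbb{R}^d}|D^\alpha g|\le C|\theta-\theta_0|
  \end{equation}
  for $|\alpha|=1$. By \ref{A2} and Taylor's formula, $g$ is the sum of its Taylor series, and each $D^\alpha g$ extends to an entire function bounded by $Ce^{|z_1|+\dots+|z_d|}$. Bernstein's inequality, applied in one variable at a time, extends \eqref{eq:deriv} to all $|\alpha|\ge1$ with the same constant. This proves the claim, and (i) follows from $\sum_\alpha1/\alpha!=e^d$.

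  (ii) If a bounded sequence in $\HH^d$ converges pointwise, then the limit lies in $\HH^d$ and the convergence is weak, because \eqref{eq:repr} identifies every weak cluster point. By (i), this applies first to the difference quotients defining $\dot b_i$, and then to $R_u$.
\end{proof}

\subsection{A convergence theorem}

For a predictable $\HH$-valued process $H$ bounded in norm by a constant $\delta$, the $\HH^d$-valued integral against $L$ satisfies
\begin{equation}\label{eq:ito}
  E\Big\|\int_s^tH_r\,dL_r\Big\|\le C\delta\sqrt{t-s}\qquad(0\le s\le t\le1).
\end{equation}
For the part $\sigma B$ of \eqref{eq:levy}, sum It\^o's isometry over an orthonormal basis; for $V$, use the total variation. The same decomposition gives
\begin{equation}\label{eq:L}
  E|L_t-L_s|\le C|t-s|^{1/2},\qquad \sum_k|\Delta_kL|^2=O_P(1).
\end{equation}
Define the residuals $r_k:=\Delta_kX-\frac1nA_kb(\cdot,\theta_0)$ and the random vectors
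\[
  W_n:=\sum_k(A_k\varphi)\,r_k,\qquad W:=\int_0^1\varphi(x_t)\,dL_t\qquad\text{in }\HH^d .
\]

\begin{proposition}\label{prop:conv}
  Suppose \ref{A1} and $\rho\to0$. Then
  \begin{enumerate}[label={\rm (\roman*)}]
    \item $\big|\frac1n\sum_k|A_kf|^2-\int_0^1|f(x_t)|^2dt\big|\le K\rho\|f\|^2$ simultaneously for all $f\in\HH^d$;
    \item $\|W_n-\varepsilon W\|=o_P(\varepsilon)+O_P(\Lambda h)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Since $\sum_jw_j=1$ and $\varphi$ is Lipschitz on bounded sets, \eqref{eq:path} yields
  \begin{equation}\label{eq:approx}
    \|A_k\varphi-\varphi(x_t)\|\le\sum_j|w_j|\,\|\varphi(X_{t_{k-j}})-\varphi(x_t)\|\le K\rho
    \qquad(t_{k-1}\le t\le t_k).
  \end{equation}
  In particular $\|A_k\varphi\|\le K$. By \eqref{eq:repr}, $|A_kf-f(x_t)|\le K\rho\|f\|$ on $[t_{k-1},t_k]$, and $|f(x_t)|\le C\|f\|$ on $[0,1]$. These intervals cover $[0,1]$ except for a set of length at most $h\le\rho$, which proves (i).

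  (ii) By \eqref{eq:sde}, $r_k=e_k+\varepsilon\Delta_kL$, where
  \[
    e_k:=\sum_jw_j\int_{t_{k-1}}^{t_k}\big(b(X_t,\theta_0)-b(X_{t_{k-j}},\theta_0)\big)\,dt .
  \]
  Let $H_k:=A_k\varphi-w_0\Delta_k\varphi(X)$, which is $A_k\varphi$ with $X_{t_k}$ replaced by $X_{t_{k-1}}$. It is known at time $t_{k-1}$, and it obeys the bound \eqref{eq:approx} for the same reason as $A_k\varphi$. Write
  \[
    W_n=\sum_k(A_k\varphi)e_k+\varepsilon w_0\sum_k\Delta_k\varphi(X)\,\Delta_kL+\varepsilon\sum_kH_k\Delta_kL
    =:J_1+J_2+\varepsilon J_3 .
  \]
  From \eqref{eq:path} and \eqref{eq:L},
  \begin{align*}
    \|J_1\|&\le K\sum_j|w_j|\sum_k\int_{t_{k-1}}^{t_k}\big(h+\varepsilon|L_t-L_{t_{k-j}}|\big)\,dt
      =O_P\big(\Lambda(h+\varepsilon\sqrt h)\big),\\
    \|J_2\|&\le K\Lambda\sum_k\big(n^{-1}+\varepsilon|\Delta_kL|\big)^2=O_P\big(\Lambda(h+\varepsilon^2)\big).
  \end{align*}
  Both are $o_P(\varepsilon)+O_P(\Lambda h)$, because $\varepsilon\sqrt h\le h+\varepsilon^2$ and $\Lambda\varepsilon\to0$.

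  It remains to show $J_3\Pto W$. Put $\eta_k:=H_k-\varphi(x_{t_{k-1}})$, so that $\|\eta_k\|\le K\rho$. By \eqref{eq:ito},
  \begin{align*}
    E\Big\|\sum_k\varphi(x_{t_{k-1}})\Delta_kL-W\Big\|&\le C(n^{-1}+\sqrt h),\\
    E\Big\|\sum_k\eta_k\mathbf{1}_{\{\|\eta_k\|\le\sqrt\rho\}}\Delta_kL\Big\|&\le C\sqrt\rho,
  \end{align*}
  where $\sqrt h$ accounts for the omitted initial interval. All the indicators equal $1$ on the event $\{K\sqrt\rho\le1\}$, whose probability tends to $1$.
\end{proof}

\section{Main result}

The LSE minimizes $\Phi(\theta):=\varepsilon^2(\Psi(\theta)-\Psi(\theta_0))$. Expanding the squares and using \eqref{eq:repr}, we get the identity
\[
  \Phi(\theta)=\frac1n\sum_k|A_kg_\theta|^2-2\langle g_\theta,W_n\rangle .
\]
Let $Q(\theta):=\int_0^1|g_\theta(x_t)|^2dt$. Lemma \ref{lem:drift} (i) and Proposition \ref{prop:conv} (i) give, simultaneously for all $\theta\in\Theta$,
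\begin{equation}\label{eq:key}
  \big|\Phi(\theta)-Q(\theta)+2\varepsilon\langle g_\theta,W\rangle\big|
  \le K\rho\,|\theta-\theta_0|^2+C\|W_n-\varepsilon W\|\,|\theta-\theta_0| .
\end{equation}
Both theorems are read off from this inequality.

\begin{theorem}[Consistency]\label{thm:cons}
  Assume \ref{A1}--\ref{A4}. If $\Lambda\varepsilon\to0$ and $\Lambda h\to0$, then $\hat\theta\Pto\theta_0$.
\end{theorem}

\begin{proof}
  By \eqref{eq:key} and Proposition \ref{prop:conv} (ii), $\sup_\Theta|\Phi-Q|\Pto0$. Since $\Phi(\hat\theta)\le\Phi(\theta_0)=0$, it follows that $Q(\hat\theta)\Pto0$. But $Q$ is continuous on the compact set $\Theta$, and by \ref{A4} it vanishes only at $\theta_0$.
\end{proof}

\begin{theorem}[Asymptotic distribution]\label{thm:dist}
  Assume \ref{A1}--\ref{A4}, put
  \[
    I_{ij}:=\int_0^1\dot b_i(x_t)\cdot\dot b_j(x_t)\,dt,\qquad
    S_i:=\int_0^1\dot b_i(x_t)\cdot dL_t\qquad(1\le i,j\le p),
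  \]
  and let $I$ be positive definite. If $\Lambda\varepsilon\to0$ and $\Lambda h/\varepsilon\to0$, then
  \begin{equation}\label{eq:limit}
    \varepsilon^{-1}(\hat\theta-\theta_0)\Pto I^{-1}S .
  \end{equation}
\end{theorem}

\begin{proof}
  By Lemma \ref{lem:drift} (ii), as $u\to0$ we have $\langle R_u,W\rangle\to0$, and $R_u(x_t)\to0$ boundedly on $[0,1]$. Also $\langle\dot b_i,W\rangle=S_i$ by \eqref{eq:repr}. Hence, almost surely,
  \[
    Q(\theta_0+u)=u^TIu+o(|u|^2),\qquad \langle g_{\theta_0+u},W\rangle=u\cdot S+o(|u|),
  \]
  with remainders that do not depend on $n$ or $\varepsilon$. Insert this in \eqref{eq:key}, where now $\|W_n-\varepsilon W\|=o_P(\varepsilon)$. For any random vectors $v_n$ with $\varepsilon v_n\Pto0$, we obtain
  \[
    \varepsilon^{-2}\Phi(\theta_0+\varepsilon v_n)=v_n^TIv_n-2v_n\cdot S+o_P(1)(1+|v_n|^2)
  \]
  on the event $\{\theta_0+\varepsilon v_n\in\Theta\}$, whose probability tends to $1$. This applies to $v:=I^{-1}S$ and, by Theorem \ref{thm:cons}, to $\hat v:=\varepsilon^{-1}(\hat\theta-\theta_0)$. Subtracting the two expansions gives
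  \[
    0\ge\varepsilon^{-2}\big(\Phi(\hat\theta)-\Phi(\theta_0+\varepsilon v)\big)
    =(\hat v-v)^TI(\hat v-v)+o_P(1)(1+|\hat v-v|^2).
  \]
  If $\lambda>0$ is the least eigenvalue of $I$, then $(\lambda-o_P(1))|\hat v-v|^2\le o_P(1)$, and so $\hat v\Pto v$.
\end{proof}

The theorems of Kobayashi and Shimizu are a special case.

\begin{corollary}[{\cite[Theorems 3.1 and 3.2]{KS}}]\label{cor:KS}
  Assume \ref{A1}--\ref{A4}, and let $\hat\theta$ be the Adams--Moulton type LSE of order $\ell\ge1$, with $2^\ell\varepsilon\to0$.
  \begin{enumerate}[label={\rm (\roman*)}]
    \item If $\ell2^{2\ell}/n$ is bounded, then $\hat\theta\Pto\theta_0$.
    \item If $I$ is positive definite and $\ell2^{2\ell}/(n\varepsilon)\to0$, then \eqref{eq:limit} holds.
  \end{enumerate}
\end{corollary}

\begin{proof}
  By Lemma \ref{lem:weights}, $\Lambda\le2^\ell$. In (i), $\ell=O(\log n)$, so $(\Lambda h)^2\le(\ell2^{2\ell}/n)(\ell/n)\to0$. In (ii), $\Lambda h/\varepsilon\le\ell2^\ell/(n\varepsilon)\to0$.
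\end{proof}

\begin{remark}
  The further condition $\ell2^{4\ell}/n\to0$ of \cite[Theorem 3.2]{KS} is not needed, and $2^{2\ell}$ may be lowered to $2^\ell$ in (ii). For the Adams--Bashforth type LSE with $\ell2^\ell\varepsilon\to0$, Lemma \ref{lem:weights} gives consistency if $\ell^22^\ell/n\to0$, and \eqref{eq:limit} if $I$ is positive definite and $\ell^22^\ell/(n\varepsilon)\to0$. This contains the remark that follows that theorem.
\end{remark}

\begin{remark}
  Two points concern the reading of \cite[Theorem 3.2]{KS}. First, the positive definiteness of $I$ in its statement has to be a hypothesis, as it is in \cite{LSS}: the drift $b(x,\theta)=\theta^3$ with $\theta_0=0$ satisfies \ref{A1}--\ref{A4} and has $I=0$. Second, Theorems \ref{thm:cons} and \ref{thm:dist} also cover $\ell=0$, where the latter requires $n\varepsilon\to\infty$. This cannot be dropped: for $b(x,\theta)=\theta x$, $x_0=\theta_0=1$ and $L=0$, we have $S=0$ and $\hat\theta-\theta_0=n(1-e^{-1/n})-1\sim-1/(2n)$.
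\end{remark}

\appendix
\section{Appendix}

For completeness we prove the elementary bounds of \cite[Lemma A.1]{KS}.

\begin{lemma}\label{lem:weights}
  Each family of weights in \eqref{eq:weights} has sum $1$. Moreover, $\sum_j|\beta_{\ell j}|\le2^\ell$ and $\sum_j|\gamma_{\ell j}|\le\ell2^{\ell-1}$.
\end{lemma}

\begin{proof}
  The integrands are the Lagrange basis polynomials for the nodes $1-m$, so they add up to $1$. Since $|u+m-1|\le m\vee1$ on $[0,1]$, each product of numerators is at most $\ell!$ in modulus. The products of denominators have moduli $j!(\ell-j)!$ and $(j-1)!(\ell-j)!$, respectively. Thus $|\beta_{\ell j}|\le\binom{\ell}{j}$ and $|\gamma_{\ell j}|\le\ell\binom{\ell-1}{j-1}$.
\end{proof}

\end{document}
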